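# Global optimization of polynomials by objective-independent semidefinite relaxations: optimality of sums of squares in generic coordinates and limits of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$ be a semialgebraic set and let $f\in\mathbb R[\mathbf X]$ be bounded below on $K$. On smooth varieties, hierarchies built from polar varieties converge to $f^\star=\inf_K f$ without compactness or attainment, but their constraints depend on $f$. We study what can be certified without this dependence.

Suppose that $K$ is defined by inequalities $g_j\ge0$. Consider certificates $f-a=\sigma_0+\sum_j\sigma_jg_j$ whose multipliers range over any fixed semidefinite-representable cone of non-negative polynomials. We prove that, after a generic affine change of coordinates, every bound $a$ certified in this way is also certified at some level of one explicit hierarchy: Lasserre's relaxations on small balls in $2n+1$ charts. For $K=\mathbb R^n$, this covers every semidefinite relaxation that is independent of $f$.

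We also prove that a hierarchy which is independent of $f$, and converges for all $f$ with real coefficients, exists if and only if $K$ has dimension at most $2$ outside some ball. For $K=\mathbb R^n$ and even degree $D$, it exists if and only if $n\le2$, $D=2$ or $(n,D)=(3,4)$.

*Key words:* Global optimization, sums of squares, spectrahedral shadows, generic coordinates

## 1. Introduction

**Motivation and Problem statement.** Let $K\subset\mathbb R^n$ be a non-empty semialgebraic set. We want to certify lower bounds on

$$f^\star:=\inf_{x\in K}f(x)$$

by semidefinite programming. In the hierarchy of Lasserre (2001) for compact sets, the cones of certificates do not depend on $f$. The condition that $f-a$ has a certificate is then convex in $f$. This matters whenever the coefficients of $f$ are unknowns, as in the search for Lyapunov functions or program invariants.

Greuet et al. (2012) obtained a convergent hierarchy on smooth, possibly unbounded varieties. They change coordinates generically and then cut the variety by Jacobian minors involving $f$, guided by the idea that positivity is easier to certify in small dimension. Convexity in $f$ is lost. Their work raises two questions.

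- In generic coordinates, could another semidefinite description of positivity certify more than sums of squares do?
- Must the constraints depend on $f$, and in which dimensions can this be avoided?

We answer the first question for certificates whose multipliers come from a fixed cone, and the second for all semialgebraic sets.

**Prior works.** On unbounded sets, the hierarchies based on uniform denominators or homogenization are independent of $f$ (Reznick, 1995; Putinar and Vasilescu, 1999; Huang et al., 2023). Their convergence is proved under conditions on $f$ at infinity. Mai et al. (2022) avoid these conditions by perturbing the objective. Constraints depending on $f$ are used by Nie et al. (2006) when the infimum is attained. Schweighofer (2006), Hà and Phạm (2009) and Greuet et al. (2012) use them without assuming attainment.

Scheiderer (2018) proved that, outside Hilbert's cases, the cone of non-negative polynomials of given degree has no semidefinite representation. His method excludes a single exact relaxation, but not a convergent sequence: it also applies on a ball, where Lasserre's hierarchy converges. He shows that a semidefinite representation yields sums of squares of power series at a generic point. We use this idea, in the form given by Fawzi (2021), and apply it at infinity as well. Reznick (2005) had earlier used linear changes of coordinates to rule out uniform denominators.

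Two optimality theorems for sums of squares are close to ours. Lee et al. (2015) compare the sizes of relaxations for Boolean constraint satisfaction. Bodirsky et al. (2022, Theorem 3.15) show that the non-negative polynomials with a given support form a spectrahedral shadow exactly when one substitution $X_i\mapsto X_i^d$ turns them all into sums of squares.

Our optimality theorem concerns an individual problem, with arbitrary constraints. Its main step turns a family of power series identities into a polynomial identity. A single power series identity is not enough for this; see Benoist (2022) and Example 4.4.

**Basic definitions, assumptions and notations.** We use the following facts from semialgebraic geometry (Bochnak et al., 1998).

- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic function on an open set is analytic and algebraic outside the zero set of a non-zero polynomial.
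- A semialgebraic set with empty interior is contained in such a zero set.

We write $\dim_\infty K$ for the least dimension of $K\setminus B$, where $B$ ranges over balls and $\dim\emptyset=-1$. The polynomials of degree at most $D$ in $\mathbf X=(X_1,\dots,X_n)$ form the space $\mathbb R[\mathbf X]_D$. The group of invertible affine maps of $\mathbb R^n$ is $\mathrm{Aff}_n$, and $f^{\mathbf A}=f\circ\mathbf A$.

A *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality. Shadows are stable under finite intersections, sums, affine preimages, closures and dual cones (see Scheiderer, 2018).

A *linear relaxation on $K$* is a shadow $C\subset\mathbb R[\mathbf X]_D$, for some $D$, all of whose elements are non-negative on $K$. It gives the bound

$$\operatorname{val}_C(f)=\sup\{a\in\mathbb R\mid f-a\in C\},\qquad \sup\emptyset=-\infty .$$

Relaxations written in terms of moments are included, by passing to dual cones. The size of $C$ and its dependence on $K$ are unrestricted.

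A *linear hierarchy* is a countable family $\mathcal C$ of linear relaxations, and $\operatorname{val}_{\mathcal C}=\sup_{C\in\mathcal C}\operatorname{val}_C$. It *converges* for $f$ if $\operatorname{val}_{\mathcal C}(f)=f^\star$. It is *exact* for $f$ if $f-f^\star$ belongs to one of its members.

A *multiplier space* is a finite-dimensional vector space $W$ of semialgebraic functions on $\mathbb R^n$, not necessarily continuous. The sums of squares of its elements form the cone $\Sigma W^2$. Let $\mathbf G=(g_0,\dots,g_p)$, with $g_0=1$, be a list of constraints $g_j\ge0$; an equation counts as two inequalities. Property $\mathsf{SOS}(f,\mathbf G,W)$ means that

$$f=\sum_{j=0}^p\sigma_jg_j\quad\text{on }\mathbb R^n,\qquad\text{with }\sigma_j\in\Sigma W^2 .$$

By Lemma 2.1, each linear relaxation on $\mathbb R^n$ lies in some $\Sigma W^2$. For $\mathbf G=(1)$, this property therefore covers all linear relaxations on $\mathbb R^n$. For general $\mathbf G$, it covers all certificates with multipliers taken from such a relaxation.

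**Notations 1.1.** Let $D$ bound the degrees of $f$ and $\mathbf G$, and let $m\ge2$ and $N\ge0$ be even integers. For $1\le i\le n$, $\epsilon=\pm1$ and $h\in\mathbb R[\mathbf X]_D$, put

$$\psi_{i,\epsilon}(x)=x_i^{-m}(x_1,\dots,x_{i-1},\epsilon,x_{i+1},\dots,x_n),\qquad \widetilde h=X_i^{mD}\,(h\circ\psi_{i,\epsilon})\in\mathbb R[\mathbf X].$$

The *charts of type $(m,N)$* are the pair $(f,\mathbf G)$ and the $2n$ pairs $(X_i^N\widetilde f,\widetilde{\mathbf G})$.

Let $Q=[-1,1]^n$. For an integer $k\ge1$ and $\xi\in Q\cap k^{-1}\mathbb Z^n$, let $\beta_\xi=n/k^2-\|\mathbf X-\xi\|^2$. Property $\mathsf{LAS}(f,\mathbf G)$ means that there are $m,N,k$ such that, for every chart $(h,(h_0,\dots,h_p))$ and every $\xi$,

$$h=\sum_{j=0}^p(S_j+T_j\beta_\xi)\,h_j\quad\text{for some sums of squares of polynomials }S_j,T_j. \tag{1}$$

This property does not depend on $D$. The balls $\{\beta_\xi\ge0\}$ cover $Q$, and $Q$ together with the sets $\psi_{i,\epsilon}(Q\cap\{x_i>0\})$ covers $\mathbb R^n$. So $\mathsf{LAS}(f,\mathbf G)$ certifies that $f\ge0$ wherever all the $g_j$ are non-negative.

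Finally, for a list of polynomials $\mathbf H=(h_0,\dots,h_p)$ and $x\in\mathbb R^n$, property $\mathsf{LOC}(h,\mathbf H,x)$ means that

$$h=\sum_{j=0}^p h_j\sum_l u_{j,l}\,b_{j,l}^2,\qquad\text{with } u_{j,l},b_{j,l}\in\mathbb R[\mathbf X]\text{ and } u_{j,l}(x)>0 .$$

**Statement of the main results.** The first theorem says that no choice of multipliers does better than (1) in generic coordinates.

**Theorem 1.2.** Fix $f$, $\mathbf G$ and a multiplier space $W$. There is a non-empty Zariski-open set $\mathscr O\subset\mathrm{Aff}_n$ with the following property. If $\mathbf A\in\mathscr O$, $a\in\mathbb R$ and $\mathsf{SOS}(f^{\mathbf A}-a,\mathbf G^{\mathbf A},W)$ holds, then $\mathsf{LAS}(f^{\mathbf B}-a,\mathbf G^{\mathbf B})$ holds for every $\mathbf B\in\mathrm{Aff}_n$.

Given countably many multiplier spaces, the conclusion holds for all of them and almost every $\mathbf A$. So, for almost every $\mathbf A$, the bounds from (1) are at least as good as theirs, and (1) is exact whenever one of them is. The space $W$ must be fixed before $\mathbf A$, and the theorem does not compare the sizes of the programs.

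The next two theorems determine when convergence for all objectives is possible.

**Theorem 1.3.** Let $K=\mathbb R^n$ and let $D\ge2$ be even.

(a) If $n\le2$, $D=2$ or $(n,D)=(3,4)$, then $\mathsf{LAS}(f-f^\star,(1))$ holds for every $f\in\mathbb R[\mathbf X]_D$ that is bounded below.

(b) In all other cases, for every linear hierarchy $\mathcal C$ there is a non-negative $f\in\mathbb R[\mathbf X]_D$ with $\operatorname{val}_{\mathcal C}(f)=-\infty$.

This is Hilbert's list of cases with one more variable.

**Theorem 1.4.** Let $K\subset\mathbb R^n$ be a non-empty semialgebraic set.

(a) Some linear hierarchy on $K$ converges for all $f\in\mathbb R[\mathbf X]$ bounded below on $K$ if and only if $\dim_\infty K\le2$. If $\dim_\infty K\ge3$, every linear hierarchy gives the bound $-\infty$ to some non-negative polynomial.

(b) Some linear hierarchy on $K$ is exact for all such $f$ if and only if $\dim K\le2$.

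In the setting of Greuet et al. (2012), $K$ is the real part of a smooth equidimensional variety of dimension $d$. There, dependence on $f$ can be avoided exactly when $d\le2$ or $K$ is compact.

The existence statements in Theorems 1.3 and 1.4 are derived from theorems of Schmüdgen, Scheiderer and Benoist. The necessity in Theorem 1.4(b) is Scheiderer's argument applied countably many times. Our main contributions are Theorem 1.2 and the non-convergence statements. Theorem 1.2 rests on the following result.

**Proposition 1.5.** Suppose that $\mathsf{SOS}(f^{\mathbf A},\mathbf G^{\mathbf A},W)$ holds for all $\mathbf A$ in a non-empty Euclidean open subset of $\mathrm{Aff}_n$. Then:

(1) $\mathsf{LOC}(f,\mathbf G,x)$ holds for all $x\in\mathbb R^n$;

(2) for some $(m,N)$, every chart of type $(m,N)$ satisfies $\mathsf{LOC}$ at every point of $Q$;

(3) $\mathsf{LAS}(f,\mathbf G)$ holds.

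*Proof of Theorem 1.2.* We may enlarge $W$ so that $1\in W$. Let $\mathcal I$ be the set of $a\in\mathbb R$ such that $\mathsf{LAS}(f^{\mathbf B}-a,\mathbf G^{\mathbf B})$ fails for some $\mathbf B$. Property $\mathsf{LAS}$ is preserved by adding a positive constant, so $\mathcal I$ is empty, a half-line or $\mathbb R$.

Let $Z_a$ be the set of $\mathbf A$ for which $\mathsf{SOS}(f^{\mathbf A}-a,\mathbf G^{\mathbf A},W)$ holds. It is semialgebraic, and it grows as $a$ decreases. Suppose that $Z_a$ has an interior point. Since $f^{\mathbf A}=(f^{\mathbf B})^{\mathbf B^{-1}\mathbf A}$, and likewise for $\mathbf G$, Proposition 1.5 applies to $(f^{\mathbf B}-a,\mathbf G^{\mathbf B})$ for every $\mathbf B$. Hence $a\notin\mathcal I$.

Thus $Z_a$ has measure zero for $a\in\mathcal I$. The set $Z=\bigcup_{a\in\mathcal I}Z_a$ is semialgebraic and, by monotonicity, is a countable union of these null sets. So $Z$ is not Zariski dense, and we take for $\mathscr O$ the complement of its Zariski closure. □

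**Computational aspects of the contribution.** Fix $D,m,N,k$ and bound the degrees of the $S_j,T_j$ by $2r$. Then (1) is a semidefinite program in which $f$ appears linearly. For fixed $\mathbf G$, these programs form a linear hierarchy on $\{x\mid g_j(x)\ge0\text{ for all }j\}$.

Each of them is itself of type $\mathsf{SOS}(\cdot,\cdot,W)$. Indeed, split $\mathbb R^n$ into semialgebraic pieces, each covered by one ball of one chart. On a piece, take the functions $x_i^{-N/2}x^\alpha$ and $x_i^{-N/2}x^\alpha\sqrt{\beta_\xi}$ of the chart coordinates, for $|\alpha|\le r$, omitting the factor $x_i^{-N/2}$ in the first chart. Extend them by zero and let $W$ be their span. So the hierarchy belongs to the class that it dominates.

The obstruction to convergence is simple to state. For a non-empty open semialgebraic set $U\subset\mathbb R^{n-1}$ and $R>0$, let $\Gamma(U,R)=\{t\,(1,y)\mid t>R,\ y\in U\}$.

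**Proposition 1.6.** Let $n\ge2$ and let $C$ be a linear relaxation on a set containing $\Gamma(U,R)$. There is a non-zero polynomial $\Delta$ on $\mathbb R^{n-1}$ with the following property. If $c\in U$ and $\Delta(c)\ne0$, then every element of $C$ that is constant on the lines of direction $(1,c)$ is a sum of squares of polynomials.

In other words, after adding a dummy variable and rotating generically, no linear relaxation on $\mathbb R^n$ improves on the plain sum of squares bound.

**Remark 1.7.** The polynomials that defeat a whole hierarchy have real coefficients. This cannot be avoided, since one could list the polynomials $f-f^\star$ with $f$ rational and make each of them a level. Proposition 1.6 still has consequences for rational data. Let

$$M=Y_0^6+Y_1^4Y_2^2+Y_1^2Y_2^4-3Y_0^2Y_1^2Y_2^2$$

be the Motzkin form and let $f=M(1,X_2,X_3)\in\mathbb Z[X_1,X_2,X_3]$. No polynomial $f-a$ is a sum of squares (Section 4.2). Hence any given linear relaxation on $\mathbb R^3$ returns $-\infty$ on $f^{\mathbf A}$ for all $\mathbf A\in GL_3(\mathbb Q)$ in a non-empty Zariski-open set. A hierarchy whose levels are invariant under rotations returns $-\infty$ on $f$ itself.

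**Structure of the paper.** In Section 2 we derive Proposition 1.5 from two lemmas, whose proofs occupy Section 3. Section 4 contains the proofs of Proposition 1.6 and Theorems 1.3 and 1.4, followed by two examples.

## 2. Proof of Proposition 1.5

### 2.1. Auxiliary results on semidefinite certificates

We rely on the following theorem.

(Schmüdgen, 1991): If $\{g_1\ge0,\dots,g_q\ge0\}$ is compact, every polynomial that is positive on it is a sum of terms $S\,g_1^{e_1}\cdots g_q^{e_q}$, with $S$ a sum of squares of polynomials and $e\in\{0,1\}^q$.

The next lemma is known (Gouveia et al., 2013; Scheiderer, 2018; Fawzi, 2021). We give the proof in the form needed here.

**Lemma 2.1.** Let $C$ be a linear relaxation on $K$. There is a finite-dimensional space $W$ of semialgebraic functions on $K$ such that every element of $C$, restricted to $K$, lies in $\Sigma W^2$.

*Proof.* Assume $C\neq\emptyset$ and write $C=\pi(S)$, with $S=\{z\mid L(z)\succeq0\}$ and $\pi,L$ affine. Let $z_0$ lie in the relative interior of $S$. Then $\ker L(z_0)\subset\ker L(z)$ on the affine hull of $S$. Restricting $z$ to this hull, and $L$ to the orthogonal complement of this kernel, we may assume $L(z_0)\succ0$.

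For $x\in K$, the affine function $z\mapsto\pi(z)(x)$ is non-negative on $S$. By strong duality, there are $\Theta(x)\succeq0$ and $\rho(x)\ge0$ such that

$$\pi(z)(x)=\operatorname{tr}\big(\Theta(x)L(z)\big)+\rho(x)\quad\text{for all }z.$$

Choose $\Theta$ and $\rho$ semialgebraically. For $z\in S$, the trace is the sum of the squares of the entries of $\Theta(x)^{1/2}L(z)^{1/2}$. So we may take for $W$ the span of $\sqrt\rho$ and the entries of $\Theta^{1/2}$. □

**Lemma 2.2.** Property $\mathsf{LAS}(f,\mathbf G)$ holds if and only if, for some $(m,N)$, every chart of type $(m,N)$ satisfies $\mathsf{LOC}$ at every point of $Q$.

*Proof.* Each $x\in Q$ is within distance $\sqrt n/(2k)$ of some $\xi$. Then $\beta_\xi(x)>0$, so (1) gives $\mathsf{LOC}$ at $x$.

Conversely, fix a chart. The weights $u_{j,l}$ of a certificate at $x$ remain positive on an open neighbourhood of $x$, and these neighbourhoods cover the compact set $Q$. For large $k$, each ball $\{\beta_\xi\ge0\}$ lies in one of them. By Schmüdgen's theorem, the corresponding weights have the form $S+T\beta_\xi$, which gives (1). A large enough $k$ works for all charts. □

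### 2.2. Genericity Lemmas and proof of Proposition 1.5

The first lemma describes semialgebraic functions near a generic point at infinity. It is a form of Puiseux's theorem with parameters.

**Lemma 2.3.** Let $W$ be a finite-dimensional space of semialgebraic functions on $\Gamma(U,R)$. There are a non-zero polynomial $\Delta$ and integers $m_0\ge1$, $e\ge0$ with the following property. Let $m$ be a positive multiple of $m_0$, let $N_0\ge em$ be an integer, and let $c\in U$ satisfy $\Delta(c)\ne0$. For every $w\in W$, the function

$$\widehat w(s,z)=s^{N_0}\,w\big(s^{-m}(1,c+z)\big),$$

defined for $s>0$ and $(s,z)$ near $0$, extends to a real analytic function near $0$.

The second lemma is the core of the paper. Given positive integers $\omega_1,\dots,\omega_n$ and $w\in\mathbb R[[\mathbf X]]$, put $w^{(\lambda)}=w(\lambda^{\omega_1}X_1,\dots,\lambda^{\omega_n}X_n)$.

**Lemma 2.4.** Let $W\subset\mathbb R[[\mathbf X]]$ be a finite-dimensional subspace and let $h,h_0,\dots,h_p\in\mathbb R[\mathbf X]$. Suppose that, for every $\lambda$ in a non-empty open interval of positive numbers,

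$$h=\sum_jh_j\sigma_j\quad\text{for some }\sigma_j\in\Sigma\,(W^{(\lambda)})^2 .$$

Then $\mathsf{LOC}(h,(h_0,\dots,h_p),0)$ holds.

We now prove Proposition 1.5. Choose $\mathbf A_0$ in the given open set and replace $W$ by $W\circ\mathbf A_0^{-1}$. Compose the certificate for $\mathbf A$ with $\mathbf A^{-1}$, and put $\mathbf B=\mathbf A_0\mathbf A^{-1}$. This gives a neighbourhood $\mathcal N$ of the identity in $\mathrm{Aff}_n$ such that, for each $\mathbf B\in\mathcal N$,

$$f=\sum_jg_j\sum_l(w_{j,l}\circ\mathbf B)^2\quad\text{for some }w_{j,l}\in W. \tag{2}$$

*Proof of assertion (1).* Let $x\in\mathbb R^n$. Choose a vector $c$ such that all elements of $W$ are analytic near $x+c$; it can be taken arbitrarily small. For small $c$ and $\lambda$ near $1$, the map $\mathbf B_\lambda:x+z\mapsto x+c+\lambda z$ lies in $\mathcal N$. Then (2) reads

$$f(x+z)=\sum_jg_j(x+z)\sum_lw_{j,l}(x+c+\lambda z)^2 .$$

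Apply Lemma 2.4, with all $\omega_i=1$, to the Taylor series of the elements of $W$ at $x+c$.

*Proof of assertion (2).* The chart $(f,\mathbf G)$ is covered by assertion (1). The other charts differ from one another by signed permutations of the coordinates. Apply Lemma 2.3, with $U=\mathbb R^{n-1}$, in each of these $2n$ coordinate systems. Choose an even $m$ and an $N_0$ valid for all of them. It suffices to treat $\psi(s,y)=s^{-m}(1,y)$.

First consider a point $(0,y)\in Q$. Choose a small $c\in\mathbb R^{n-1}$ with $\Delta(y+c)\ne0$, and define the linear map

$$\mathbf B_\lambda(x_1,x')=\big(\lambda^{-m}x_1,\ x'-x_1y+\lambda^{-m}x_1(y+c)\big).$$

It is the identity for $c=0$ and $\lambda=1$. So it lies in $\mathcal N$ for small $c$ and $\lambda$ near $1$. Moreover,

$$\mathbf B_\lambda\big(\psi(s,y+z)\big)=\psi(\lambda s,\ y+c+\lambda^mz).$$

Let $\widehat w$ be the analytic functions given by Lemma 2.3 at $y+c$. Evaluate (2) at $\psi(s,y+z)$ and multiply by $s^{2N_0+mD}$. We obtain

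$$s^{2N_0}\widetilde f(s,y+z)=\sum_j\widetilde g_j(s,y+z)\sum_l\Big(\lambda^{-N_0}\,\widehat w_{j,l}(\lambda s,\lambda^mz)\Big)^2 .$$

This holds for small $s>0$ and small $z$, hence for the Taylor series at $0$. Lemma 2.4, with $\omega=(1,m,\dots,m)$, gives $\mathsf{LOC}(X_1^{2N_0}\widetilde f,\widetilde{\mathbf G},(0,y))$.

Next consider $(s,y)\in Q$ with $s\ne0$. Compose with $\psi$ the certificate that assertion (1) gives at $\psi(s,y)$. For large $q$, all the functions $X_1^{2q}(u_{j,l}\circ\psi)$ and $X_1^q(b_{j,l}\circ\psi)$ are polynomials, and the former are positive at $(s,y)$. Multiplying the identity by $X_1^{mD+4q}$ gives $\mathsf{LOC}(X_1^{4q}\widetilde f,\widetilde{\mathbf G},(s,y))$.

Each of these certificates is valid near its point, and it yields one for every larger even exponent. By compactness of $Q$, one exponent $N$ works everywhere.

*Proof of assertion (3).* This follows from assertion (2) and Lemma 2.2. □

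## 3. Genericity properties

### 3.1. Proof of Lemma 2.3

It suffices to treat each element $w$ of a basis of $W$. One then multiplies the polynomials $\Delta$ and the integers $m_0$, and takes the largest $e$.

Put $v(\tau,y)=w(\tau^{-1}(1,y))$ on $(0,1/R)\times U$. There is a squarefree polynomial $P(\tau,y,Z)$, of degree $\delta\ge1$ in $Z$, that vanishes on the graph of $v$. There is also a non-zero polynomial $H(\tau,y)$ such that $v$ is continuous where $H\ne0$. Multiply $H$ by the leading coefficient and the discriminant of $P$ with respect to $Z$. Write the product as $\tau^e\Delta_1(\tau,y)$, where $\Delta=\Delta_1(0,\cdot)$ is not zero. Put $m_0=\delta!$.

If $\Delta(c)\ne0$, then $\Delta_1$ has no zero on a small complex polydisc centred at $(0,c)$. Remove $\{\tau=0\}$ from this polydisc. The fundamental group of what remains is $\mathbb Z$, and over it the roots of $P$ form an unramified covering of degree $\delta$. After the substitution $\tau=s^m$, the roots are therefore single-valued holomorphic functions of $(s,y)$ for $s\ne0$.

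The leading coefficient of $P$ is a unit times $\tau^{e'}$, with $e'\le e$. So the roots are $O(|s|^{-em})$. By Riemann's extension theorem, their products with $s^{N_0}$ are holomorphic near $(0,c)$.

On the connected set where $s>0$ and $y$ is real, $v(s^m,y)$ is continuous and the roots are distinct. Hence it coincides with one root. The resulting extension is real on a real open set, so its Taylor coefficients are real. □

### 3.2. Proof of Lemma 2.4

We attach ideals to the family of certificates and compute them in two ways. Expanding at $\lambda=0$ shows that they are generated by polynomials. Evaluating at real values of $\lambda$ provides positivity.

*Step 1: an algebraic family.* Let $w_1,\dots,w_r$ be a basis of $W$. A sum of squares in an $r$-dimensional space is a sum of $r$ squares. So, for each $\lambda$ in the interval, there are real numbers $v_{j,l,t}$ such that

$$h=\sum_jh_j\sum_{l=1}^r\theta_{j,l}^2,\qquad \theta_{j,l}=\sum_{t=1}^rv_{j,l,t}\,w_t^{(\lambda)}. \tag{3}$$

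Comparing coefficients turns (3) into polynomial equations in $(\lambda,v)$. By Hilbert's basis theorem, finitely many of them suffice. Hence, on a smaller open interval $\Lambda$, we can choose the $v_{j,l,t}$ as analytic and algebraic functions of $\lambda$.

Let $\mathcal R$ be the $\mathbb R$-algebra of functions on $\Lambda$ generated by $\lambda$ and the $v_{j,l,t}$. It is an integral domain whose fraction field is finite over $\mathbb R(\lambda)$. Identity (3) holds in $\mathcal R[[\mathbf X]]$.

*Step 2: the ideals $J_j$.* An $\mathbb R$-linear form $\phi:\mathcal R\to\mathbb R$ acts on $\mathcal R[[\mathbf X]]$ coefficientwise. Let $J_j\subset\mathbb R[[\mathbf X]]$ be the ideal generated by the $\phi(\theta_{j,l})$, for all $l$ and all $\phi$. Call a family $\Phi$ of linear forms *separating* if their common kernel is zero.

We claim that the forms of any separating family $\Phi$ suffice to generate $J_j$. Let $J_j'$ be the ideal that they generate, and let $\mathfrak m=\langle X_1,\dots,X_n\rangle$. Fix an integer $k$. The coefficients of $\theta_{j,l}$ in degree less than $k$ span a finite-dimensional subspace of $\mathcal R$. On this subspace, any linear form $\phi$ is a finite linear combination of members of $\Phi$. Hence $\phi(\theta_{j,l})\in J_j'+\mathfrak m^k$. This holds for all $k$, so $\phi(\theta_{j,l})\in J_j'$ by Krull's intersection theorem.

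*Step 3: expansion at $\lambda=0$.* By the Newton–Puiseux theorem, there is an embedding of $\mathbb R$-algebras $\mathcal R\to\mathbb C((\mu))$ that sends $\lambda$ to $\mu^q$, for some $q\ge1$. Choose $\nu_0\ge0$ such that all the $v_{j,l,t}$ have order at least $-\nu_0$.

The coefficient of $\mathbf X^\alpha$ in $\theta_{j,l}$ then has order at least $q\langle\omega,\alpha\rangle-\nu_0$. As all $\omega_i$ are positive, each power of $\mu$ occurs with only finitely many monomials. Thus

$$\theta_{j,l}=\sum_{\nu\ge-\nu_0}P_{j,l,\nu}\,\mu^\nu\qquad\text{with polynomials }P_{j,l,\nu}\in\mathbb C[\mathbf X].$$

Let $I_j\subset\mathbb R[\mathbf X]$ be the ideal generated by the real and imaginary parts of the $P_{j,l,\nu}$, for all $l$ and $\nu$. The real and imaginary parts of the Laurent coefficients form a separating family on $\mathcal R$. By Step 2,

$$J_j=I_j\,\mathbb R[[\mathbf X]].$$

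The coefficient of $\mu^0$ in (3) is

$$h=\sum_jh_j\sum_l\sum_{|\nu|\le\nu_0}P_{j,l,\nu}P_{j,l,-\nu}.$$

Taking real parts gives $h\in\sum_jh_jI_j^2$. Let $\mathbf b_j$ be a column vector of generators of $I_j$. We have shown that the linear equation

$$h=\sum_jh_j\,\mathbf b_j^{t}E_j\mathbf b_j \tag{4}$$

has a solution $E^0=(E_j^0)_j$ in symmetric matrices over $\mathbb R[\mathbf X]$.

*Step 4: evaluation on $\Lambda$.* The evaluations at the points of $\Lambda$ also form a separating family. Since $\mathbb R[[\mathbf X]]$ is Noetherian, a finite non-empty set of them suffices to generate all the $J_j$. Average (3) over this set. We get

$$h=\sum_jh_j\,\mathbf c_j^t\mathbf c_j,$$

where the entries of the vector $\mathbf c_j$ generate $J_j$.

The entries of $\mathbf b_j$ also generate $J_j$. So $\mathbf c_j=F_j\mathbf b_j$ and $\mathbf b_j=F_j'\mathbf c_j$ for some matrices $F_j,F_j'$ over $\mathbb R[[\mathbf X]]$. For $\varepsilon>0$, put

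$$\widehat E_j=\varepsilon\,\mathrm{Id}+F_j^t\big(\mathrm{Id}-\varepsilon\,(F_j')^tF_j'\big)F_j .$$

Then $\mathbf b_j^t\widehat E_j\mathbf b_j=\mathbf c_j^t\mathbf c_j$. Hence $\widehat E=(\widehat E_j)_j$ solves (4) over $\mathbb R[[\mathbf X]]$. For small $\varepsilon$, each $\widehat E_j(0)$ is positive definite.

*Step 5: conclusion.* The difference $\widehat E-E^0$ solves the homogeneous equation associated with (4). Since $\mathbb R[[\mathbf X]]$ is flat over $\mathbb R[\mathbf X]$, it is a finite sum $\sum_i\eta_iE^i$, where $\eta_i\in\mathbb R[[\mathbf X]]$ and the $E^i$ are polynomial solutions of the homogeneous equation. Then

$$E=E^0+\sum_i\eta_i(0)E^i$$

is a polynomial solution of (4), and $E_j(0)=\widehat E_j(0)\succ0$ for all $j$.

After a constant invertible change of each $\mathbf b_j$, we may assume $E_j(0)=\mathrm{Id}$. Fix $j$, and write $\mathbf b_j=(b_1,\dots,b_L)^t$ and $E_j=(e_{il})$. Then

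$$\mathbf b_j^tE_j\mathbf b_j=\sum_i\Big(e_{ii}-\tfrac{L-1}{L}\Big)b_i^2+\frac12\sum_{i<l}\Big[\big(\tfrac1L+e_{il}\big)(b_i+b_l)^2+\big(\tfrac1L-e_{il}\big)(b_i-b_l)^2\Big].$$

All the weights are positive at $0$, so (4) is a certificate of type $\mathsf{LOC}$. □

## 4. Convergence of linear hierarchies

We use one elementary fact repeatedly. Give the variables positive weights, and suppose that a non-zero power series equals $\sum_lu_lb_l^2$ with $u_l(0)>0$. Then its part of lowest weight is a sum of squares of polynomials. Indeed, the lowest parts of the summands are squares, so they cannot cancel.

### 4.1. Proof of Proposition 1.6

Let $W$ be given by Lemma 2.1, and take $\Delta,m,N_0$ from Lemma 2.3. Let $c\in U$ satisfy $\Delta(c)\ne0$. A polynomial $f\in C$ that is constant in the direction $(1,c)$ has the form $f=g(X_2-c_2X_1,\dots,X_n-c_nX_1)$, where $c=(c_2,\dots,c_n)$.

Write $f=\sum_lw_l^2$ with $w_l\in W$, and evaluate at $s^{-m}(1,c+z)$. This gives

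$$s^{2N_0}g(s^{-m}z)=\sum_l\widehat w_l(s,z)^2 .$$

The left side is a Laurent polynomial in $s$ that extends analytically to $0$, so it is a polynomial. It is homogeneous for the weights $(1,m,\dots,m)$. By the fact above, it is a sum of squares of polynomials. Setting $s=1$ shows that $g$, and hence $f$, is a sum of squares. □

### 4.2. Proof of Theorem 1.3

We need the following result.

(Scheiderer, 2001, Theorem 4.8; Benoist, 2022, Theorem 2.4): A non-negative polynomial in two variables, or of degree at most $4$ in three variables, is a sum of squares in $\mathbb R[\mathbf X]_{\mathfrak m}$ for every maximal ideal $\mathfrak m$.

*Proof of (a).* Let $g\in\mathbb R[\mathbf X]_D$ be non-negative. We first prove $\mathsf{LOC}(g,(1),x)$ for all $x$, by a partition of unity argument in the spirit of Scheiderer (2006).

If $n=1$ or $D=2$, then $g$ is a sum of squares. In the other cases we use the result above. Either way, for each $\mathfrak m$ there is $q\notin\mathfrak m$ such that $q^2g$ is a sum of squares. Finitely many of these $q^2$ generate the unit ideal, say $\sum_la_lq_l^2=1$. Put $H=\sum_lq_l^2$, so that $H(x)>0$, and

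$$u_l=\frac1{H(x)}+a_l\Big(1-\frac{H}{H(x)}\Big).$$

Then $u_l(x)>0$ and $\sum_lu_lq_l^2=1$. So $g=\sum_lu_l\,(q_l^2g)$ is the required certificate.

Now let $g=f-f^\star$, $m=2$ and $N=2D$. Each $\widetilde g$ is obtained by substituting $X_i^2$ for $X_i$ in a dehomogenization of the homogenization of $g$ of degree $D$. As $D$ is even, this dehomogenization is a non-negative element of $\mathbb R[\mathbf X]_D$. Hence $\mathsf{LOC}(\widetilde g,(1),x)$ holds for all $x$. Since $\widetilde 1=X_i^N$, so does $\mathsf{LOC}(X_i^N\widetilde g,(\widetilde1),x)$. Lemma 2.2 concludes.

*Proof of (b).* We have either $n\ge3$ and $D\ge6$, or $n\ge4$ and $D\ge4$. Take, respectively, the polynomial of Motzkin (1967) or that of Choi and Lam (1977):

$$g=M(1,X_2,X_3),\qquad g=1+X_2^2X_3^2+X_3^2X_4^2+X_4^2X_2^2-4X_2X_3X_4 .$$

Both are non-negative by the inequality of arithmetic and geometric means. No $g-a$ is a sum of squares, as Newton polytopes show.

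- In the first case, the squared polynomials could only involve $1$, $X_2X_3$, $X_2^2X_3$ and $X_2X_3^2$. The coefficient of $X_2^2X_3^2$ would then be non-negative.
- In the second case, they could only involve $1$, $X_2X_3$, $X_3X_4$ and $X_4X_2$. The monomial $X_2X_3X_4$ could then not occur.

Apply Proposition 1.6, with $U=\mathbb R^{n-1}$, to each member of $\mathcal C$. Choose $c$ outside the zero sets of the countably many polynomials $\Delta$, and put $f=g(X_2-c_2X_1,\dots,X_n-c_nX_1)$. No $f-a$ is a sum of squares, so no $f-a$ belongs to a member of $\mathcal C$. □

### 4.3. Proof of Theorem 1.4

The existence statements rely on the following theorem.

(Scheiderer, 2006, Corollary 3.4): Let $Y$ be a non-singular affine surface over $\mathbb R$ with $Y(\mathbb R)$ compact. Every element of $\mathbb R[Y]$ that is non-negative on $Y(\mathbb R)$ is a sum of squares in $\mathbb R[Y]$.

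**Lemma 4.1.** Every compact semialgebraic set of dimension at most $2$ is a finite union of sets $\pi(Y(\mathbb R))$, where $Y$ is such a surface and $\pi$ is a polynomial map.

*Proof.* By the finiteness theorem (Bochnak et al., 1998, Theorem 2.7.2), the set is a finite union of compact sets $\{g_1\ge0,\dots,g_q\ge0\}$. Each of these is the projection of the compact real algebraic set $\{(x,t)\mid t_l^2=g_l(x)\text{ for all }l\}$, which has the same dimension. So it suffices to treat an irreducible compact real algebraic set $Z$ of dimension at most $2$. We argue by induction on $\dim Z$.

Let $\pi:Y\to\overline Z$ be a resolution of the Zariski closure of $Z$. We take it projective, defined over $\mathbb R$, and an isomorphism over the regular locus (Hironaka, 1964). Then $Y(\mathbb R)$ is compact. Its image lies in $Z$ and contains all the regular points of $Z$. The singular points are covered by induction.

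The variety $Y$ is closed in a product of an affine space and a projective space. Remove the quadric $\sum_ly_l^2=0$ from the projective factor. This makes $Y$ affine and does not change $Y(\mathbb R)$. Finally, if $\dim Y<2$, multiply $Y$ by one or two circles. □

**Lemma 4.2.** If $\dim_\infty K\ge3$, there is a polynomial map $\Phi:\mathbb R^n\to\mathbb R^3$ such that $\Phi(K)\supset\Gamma((-1,1)^2,R)$ for some $R$.

*Proof.* Partition $K$ into finitely many semialgebraic analytic submanifolds. One of them, say $S$, is unbounded and has dimension at least $3$. By curve selection, $S$ contains a semialgebraic curve that tends to infinity. After a signed permutation of the coordinates, this curve is $\gamma(t)=(t,\gamma_2(t),\dots,\gamma_n(t))$ for large $t$, with the $\gamma_j$ analytic and algebraic.

Let $P_j\in\mathbb R[X_1,X_j]$ be irreducible with $P_j(t,\gamma_j(t))=0$. Then $\partial P_j/\partial X_j$ does not vanish at $\gamma(t)$ for large $t$. So $dX_1,dP_2,\dots,dP_n$ form a basis of the linear forms at $\gamma(t)$.

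The form $dX_1$ is non-zero on $T_{\gamma(t)}S$, since it takes the value $1$ on $\gamma'(t)$. Hence there are $i,j$ such that $dX_1,dP_i,dP_j$ are independent on $T_{\gamma(t)}S$. By semialgebraicity, one pair $(i,j)$ works for all large $t$.

The image of $S$ under $(X_1,P_i,P_j)$ is therefore a neighbourhood of $(t,0,0)$ for all large $t$. This image is semialgebraic, and a positive semialgebraic function of $t$ decays at most polynomially. So, for some integer $e\ge0$ and all large $t$, the image contains the ball of centre $(t,0,0)$ and radius $2t^{-e}$. The map $\Phi=(X_1,X_1^{e+1}P_i,X_1^{e+1}P_j)$ has the required property. □

Linear relaxations can be transported along a polynomial map $\Phi:\mathbb R^n\to\mathbb R^3$. If $C$ is one on $K$, then

$$\Phi_*C=\{h\in\mathbb R[Y_1,Y_2,Y_3]_6\mid h\circ\Phi\in C\}$$

is one on $\Phi(K)$.

*Proof of (b).* Suppose that $\dim K\le2$. Let $\iota(x)=(1,x)/(1+\|x\|^2)$, and let $K'$ be the closure of $\iota(K)$. It is compact and has dimension at most $2$. If $F$ is the homogenization of degree $D$ of $f\in\mathbb R[\mathbf X]_D$, then $F\circ\iota=f/(1+\|x\|^2)^D$. So $f\ge0$ on $K$ if and only if $F\ge0$ on $K'$.

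Write $K'=\bigcup_j\pi_j(Y_j(\mathbb R))$ as in Lemma 4.1. Let $C_{D,r}$ be the set of $f\in\mathbb R[\mathbf X]_D$ such that each $F\circ\pi_j$ is, in $\mathbb R[Y_j]$, a sum of squares of polynomials of degree at most $r$. These sets are linear relaxations on $K$. By Scheiderer's theorem, their union contains every polynomial that is non-negative on $K$.

Suppose now that $\dim K\ge3$, and let $\mathcal C$ be a linear hierarchy on $K$. For some coordinate projection $\Phi$ to $\mathbb R^3$, the set $\Phi(K)$ contains an open ball. Apply Lemma 2.1 to each $\Phi_*C$, for $C\in\mathcal C$. Choose a point $c$ of the ball near which each of the countably many resulting spaces consists of analytic functions.

The polynomial $f=M(\Phi-c)$ has minimum $0$ on $K$. If it belonged to a member of $\mathcal C$, then $M$ would be a sum of squares of power series. Being homogeneous, it would be a sum of squares of polynomials, which is false.

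*Proof of (a).* Suppose that $\dim_\infty K\le2$. Write $K=K_0\cup K_1$, with $K_0$ bounded and $\dim K_1\le2$. The closure of $K_0$ is a finite union of compact sets of the form $\{g_1\ge0,\dots,g_q\ge0\}$.

Let $C'_{D,r}$ be the set of $f\in\mathbb R[\mathbf X]_D$ that have a Schmüdgen certificate of degree at most $2r$ on each of these sets and belong to the relaxation $C_{D,r}$ built above for $K_1$. Each $C'_{D,r}$ is a linear relaxation on $K$. For every $a<f^\star$, the polynomial $f-a$ lies in one of them. So this hierarchy converges.

Suppose now that $\dim_\infty K\ge3$. Take $\Phi$ from Lemma 4.2 and apply Proposition 1.6 to each $\Phi_*C$, for $C\in\mathcal C$. As in Section 4.2, for almost every $c\in(-1,1)^2$ the non-negative polynomial

$$f=M(1,\ \Phi_2-c_2\Phi_1,\ \Phi_3-c_3\Phi_1)$$

satisfies $\operatorname{val}_{\mathcal C}(f)=-\infty$. □

### 4.4. Examples

The first example shows that coercivity does not help.

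**Example 4.3.** Consider, on $\mathbb R^4$,

$$f=M(X_2,X_3,X_4)+\|\mathbf X\|^2 .$$

It is coercive and has a unique, non-degenerate minimizer. In the chart $\psi_{1,1}$ with $D=6$, the polynomial attached to $f-a$ is

$$s^N\big(M(z)+s^{4m}(1+\|z\|^2)-a\,s^{6m}\big).$$

Since $4m\ge8$, its part of lowest degree is $s^NM(z)$, which is not a sum of squares. So $\mathsf{LOC}$ fails at the origin of this chart, for every $a$ and every type. By Lemma 2.2, $\mathsf{LAS}(f-a,(1))$ never holds. By Theorem 1.2 and Lemma 2.1, every linear hierarchy on $\mathbb R^4$ returns $-\infty$ on $f^{\mathbf A}$ for almost every $\mathbf A\in\mathrm{Aff}_4$.

The second example shows that $\mathsf{LOC}$ detects obstructions which power series at real points do not. The polynomial in $u,v,w$ and the computation of its order come from Benoist (2022, Lemma 3.5).

**Example 4.4.** Put $u=1+X_1^2$, $v=1+X_2^2$, $w=1+X_3^2$ and

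$$f=u^5+uv^3+w^3-3u^2vw .$$

With $\alpha=u^{5/3}$ and $\beta=u^{1/3}v$, we have

$$f=\tfrac12(\alpha+\beta+w)\big[(\alpha-\beta)^2+(\beta-w)^2+(w-\alpha)^2\big].$$

So $f$ is a sum of squares of analytic semialgebraic functions on all of $\mathbb R^3$. It vanishes on the curve

$$\gamma(t)=\big(\sqrt{t^3-1},\ \sqrt{t^4-1},\ \sqrt{t^5-1}\big),\qquad t>1,$$

and therefore $f^\star=0$.

Suppose that $f=\sum_lu_lb_l^2$ with polynomials $u_l,b_l$ and $u_l(\gamma(2))>0$. Then the $b_l$ vanish on $\gamma$ near $t=2$. Continue $\gamma$ analytically along a complex path to $t=0$. It reaches a point $(\pm i,\pm i,\pm i)$, where $u,v,w$ are local holomorphic coordinates and the curve is $(t^3,t^4,t^5)$.

A holomorphic function vanishing on this curve has no constant or linear term. So $f$ would vanish to order at least $4$ at this point. This is impossible, because $f$ contains the term $w^3$.

By Proposition 1.5(1), for every multiplier space $W$, the semialgebraic set of $\mathbf A$ with $f^{\mathbf A}\in\Sigma W^2$ has empty interior. Hence any given linear hierarchy on $\mathbb R^3$ fails to be exact on $f^{\mathbf A}$ for almost every $\mathbf A$, although $f$ is a sum of squares of power series at every real point.

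## References

Benoist, O., 2022. On the bad points of positive semidefinite polynomials. Math. Z. 300. arXiv:2103.16134.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real algebraic geometry. Springer.

Bodirsky, M., Kummer, M., Thom, A., 2022. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

Choi, M.-D., Lam, T.-Y., 1977. Extremal positive semidefinite forms. Math. Ann. 231, 1–18.

Fawzi, H., 2021. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Comm. Math. Phys. 386, 1319–1335.

Gouveia, J., Parrilo, P. A., Thomas, R. R., 2013. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248–264.

Greuet, A., Guo, F., Safey El Din, M., Zhi, L., 2012. Global optimization of polynomials restricted to a smooth variety using sums of squares. J. Symbolic Comput. 47, 503–518.

Hà, H. V., Phạm, T. S., 2009. Solving polynomial optimization problems via the truncated tangency variety and sums of squares. J. Pure Appl. Algebra 213, 2167–2176.

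Hironaka, H., 1964. Resolution of singularities of an algebraic variety over a field of characteristic zero. Ann. of Math. 79, 109–326.

Huang, L., Nie, J., Yuan, Y.-X., 2023. Homogenization for polynomial optimization with unbounded sets. Math. Program. 200. arXiv:2112.15289.

Lasserre, J. B., 2001. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 796–817.

Lee, J. R., Raghavendra, P., Steurer, D., 2015. Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015. pp. 567–576.

Mai, N. H. A., Lasserre, J. B., Magron, V., 2022. Positivity certificates and polynomial optimization on non-compact semialgebraic sets. Math. Program. 194. arXiv:1911.11428.

Motzkin, T. S., 1967. The arithmetic-geometric inequality. In: Inequalities. Academic Press, pp. 205–224.

Nie, J., Demmel, J., Sturmfels, B., 2006. Minimizing polynomials via sum of squares over the gradient ideal. Math. Program. 106, 587–606.

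Putinar, M., Vasilescu, F.-H., 1999. Solving moment problems by dimensional extension. Ann. of Math. 149, 1087–1107.

Reznick, B., 1995. Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220, 75–97.

Reznick, B., 2005. On the absence of uniform denominators in Hilbert's 17th problem. Proc. Amer. Math. Soc. 133, 2829–2834.

Scheiderer, C., 2001. On sums of squares in local rings. J. Reine Angew. Math. 540, 205–227.

Scheiderer, C., 2006. Sums of squares on real algebraic surfaces. Manuscripta Math. 119, 395–410.

Scheiderer, C., 2018. Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26–44.

Schmüdgen, K., 1991. The $K$-moment problem for compact semi-algebraic sets. Math. Ann. 289, 203–206.

Schweighofer, M., 2006. Global optimization of polynomials using gradient tentacles and sums of squares. SIAM J. Optim. 17, 920–942.
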